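# Posterior convergence without lower bounds or Kullback–Leibler conditions for squared Gaussian orthogonal expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian density estimation when a square root of the density is expanded in an orthonormal system, such as weighted orthogonal polynomials. The zeroth function is positive and has coefficient one, and the other coefficients are independent centred Gaussians. We prove that prior mass in an $L_2$-ball is by itself enough for convergence of the ordinary posterior. If a ball of small radius $\varepsilon\ge n^{-1/2}$ around a root of the true density has mass at least $e^{-n\varepsilon^2}$, the Hellinger rate is $\varepsilon\sqrt{\log(1/\varepsilon)}$, even after an adversary replaces $n\varepsilon^2$ observations. The density may vanish, be unbounded or have heavy tails. The logarithm is necessary in general. For uncorrupted data it disappears when the negative log-mass of smaller balls grows at most polynomially in the inverse radius. With a complete system and positive variances, the posterior is Hellinger consistent at every density. We then construct a hierarchical prior, independent of $n$, that attains $n^{-\beta/(2\beta+1)}$ for every coefficient smoothness $\beta>0$ of the root. With weights of Freud type on $\mathbb R^d$, it attains the minimax rate $n^{-1/(2+d/p+2d/b)}$ for unknown root smoothness $p>0$ and unknown polynomial tail index $b>0$.

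## 1. Introduction

Let $\mathbf Y^n=(Y_1,\dots,Y_n)$ be an i.i.d. sample from an unknown density $f_0$. A convenient way to build a prior for $f_0$ is to randomize the coefficients of an orthogonal expansion. One would then like to read off the posterior convergence rate from the coefficients alone. This is possible in the Gaussian white noise model, where a Gaussian prior gives the rate $\varepsilon_n$ as soon as an $\ell_2$-ball of that radius around the truth has mass $e^{-n\varepsilon_n^2}$ (van der Vaart and van Zanten, 2008; see Castillo, 2008, for lower bounds).

For densities, the theory of Schwartz (1965), Ghosal et al. (2000) and Shen and Wasserman (2001) requires mass in Kullback–Leibler (KL) neighborhoods. Passing from $L_2$ to KL is the usual source of lower bounds, upper bounds and tail assumptions on $f_0$. Luo and Luo (2026) raised the problem of removing the lower bound for weighted orthogonal polynomials, and proposed to shift the densities upward in the analysis. They left open adaptation to the smoothness and the treatment of polynomial tails.

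Much depends on which function is expanded. Expansions of $\log f_0$ give exact rates, also adaptively, when the log-density is bounded (Scricciolo, 2006; van der Vaart and van Zanten, 2008; Gao and Zhou, 2016). If smoothness $p$ is imposed on $f_0$ itself and $f_0$ may vanish, no estimator attains the Hellinger rate $n^{-p/(2p+1)}$ uniformly (Birgé, 1986). We therefore expand a square root, following Good and Gaskins (1971) and Gallant and Nychka (1987). Squared Gaussian priors appear in McCullagh and Møller (2006), Holbrook et al. (2020) and Nguyen (2026).

The closest result is due to Norets and Petterson (2026), who use the same normalization as we do and also treat conditional densities. Their prior depends on $n$. It adapts at the exact rate when the root is bounded away from zero and its smoothness exceeds a threshold set by the uniform growth of the basis. For bounded roots that may vanish, their adaptive bound loses a logarithm. Heavy tails have been treated, up to logarithms, by mixtures (Bochkina and Rousseau, 2017) and by transformations (Tokdar et al., 2024). Baraud and Birgé (2020) avoid KL conditions and gain robustness, but do so by replacing the likelihood.

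In this paper we keep the ordinary posterior. We show that, for a Gaussian prior on the root with its zeroth coefficient fixed, the white noise condition suffices on any σ-finite measure space. Theorem 3.1 covers two situations.

1. If the prior mass is controlled at a single small radius $\varepsilon$, the rate is $\varepsilon\sqrt{\log(1/\varepsilon)}$, and it survives $n\varepsilon^2$ arbitrary outliers. The logarithm cannot be removed (Proposition 3.7). With a complete system and positive variances, the posterior is consistent at every density. For orthogonal polynomials on the line, this holds exactly when the moment problem of the weight is determinate (Corollary 3.6).
2. If the negative log-mass of smaller balls grows at most polynomially, the rate for uncorrupted data is $\varepsilon$.

The main tool is an inequality valid for every data set (Theorem 3.5). It shows that such a prior shifts its own densities: the posterior is controlled by likelihood ratios clipped at a power of $1/\varepsilon$. The proof rotates a posterior draw into an independent Gaussian through a small Cauchy angle.

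We next construct one prior that adapts, with no logarithmic loss, to every positive coefficient smoothness of the root (Theorem 4.1). Finally, polynomials orthogonal with respect to *light-tailed* weights give the adaptive minimax rate for densities with smooth roots and polynomial tails (Theorem 5.1). These two theorems settle, for square-root expansions, the two questions left by Luo and Luo (2026).

Section 2 fixes the notation and recalls the classical tools. Section 3 proves the convergence theorem. Section 4 constructs the adaptive prior, Section 5 treats heavy tails, and Section 6 discusses the scope of the results.

## 2. Notations and Preliminaries

Let $(\mathcal X,\mu)$ be a σ-finite measure space and $\|\cdot\|$ the norm of $L_2(\mu)$. For nonnegative integrable functions put $d_H(f,g)=\|\sqrt f-\sqrt g\|$. We write $P_0$ and $E_0$ for probability and expectation under $f_0$. In Sections 2 and 3, $c$ and $C$ denote positive absolute constants.

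For nonzero $h\in L_2(\mu)$ let $f_h=h^2/\|h\|^2$. We call $h_0$ a *root* of $f_0$ if $f_{h_0}=f_0$. A root may change sign. The triangle inequality gives
$$
d_H(f_h,f_{h'})\le \frac{2\|h-h'\|}{\max(\|h\|,\|h'\|)}. \tag{2.1}
$$

Let $\{e_j\}_{j\ge0}$ be a finite or infinite orthonormal system with $e_0>0$. The main example is $e_j=q_j\sqrt w$ on $\{w>0\}$, where $w$ is a probability density and $q_0\equiv1,q_1,\dots$ are its orthonormal polynomials.

**Definition 2.1 (Gaussian root prior).** Let $\sigma_j\ge0$ satisfy $\sum_{j\ge1}\sigma_j^2<\infty$, and let $\gamma$ be the law of an i.i.d. standard normal sequence $\xi$. The Gaussian root prior $\Pi$ is the law of
$$
h=h^\xi=e_0+W,\qquad W=\sum_{j\ge1}\sigma_j\xi_je_j .
$$
Given $h$, the observations have density $f_h$.

By the Karhunen–Loève expansion, $W$ can be any centred Gaussian element of $L_2(\mu)$ orthogonal to $e_0$. Note that $\|h\|^2=1+\|W\|^2\ge1$.

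We delete from $\mathcal X$ the null set where $\sum_j\sigma_j^2e_j(x)^2=\infty$. For every remaining $x$ the series $h(x)$ converges almost surely to a normal variable with positive mean. Hence the posterior
$$
\Pi(A\mid y)=\frac{\int_A\prod_{i=1}^nf_h(y_i)\,d\Pi(h)}{\int\prod_{i=1}^nf_h(y_i)\,d\Pi(h)}
$$
is well defined for every $y\in\mathcal X^n$. We identify sets of roots with the corresponding sets of sequences $\xi$.

**Definition 2.2 (prior mass conditions).** Given a root $h_0$ and $\varepsilon,\kappa>0$, we consider
$$
\Pi(\|h-h_0\|\le\varepsilon)\ge e^{-n\varepsilon^2}, \tag{2.2}
$$
and the stronger condition
$$
\Pi(\|h-h_0\|\le t\varepsilon)\ge \exp(-t^{-\kappa}n\varepsilon^2)\quad\text{for all }0<t\le1. \tag{2.3}
$$

Both conditions persist when $\varepsilon$ is increased.

Write $D(\nu)$ for the KL divergence of a probability measure $\nu$ from $\gamma$. Besides standard Gaussian inequalities, we use four known results.

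* **(F1) Gibbs formula.** If $F\ge0$, $0<\int F\,d\gamma<\infty$ and $D(\nu)<\infty$, then $\log\int F\,d\gamma\ge\int\log F\,d\nu-D(\nu)$. Equality holds when $d\nu\propto F\,d\gamma$.
* **(F2) Shannon–Stam inequality** (Stam, 1959; Lieb, 1978). Independent vectors $X,X'$ in $\mathbb R^k$ with finite second moments and finite differential entropies satisfy
$\operatorname{Ent}(X'\cos\vartheta+X\sin\vartheta)\ge\cos^2\vartheta\operatorname{Ent}(X')+\sin^2\vartheta\operatorname{Ent}(X)$.
* **(F3) Le Cam–Birgé tests** (Ghosal and van der Vaart, 2017, Appendix D). If $d_H(f_0,f_1)=r$, there is a test of $f_0$ against $\{f:d_H(f,f_1)<r/2\}$ with both errors at most $e^{-nr^2/8}$.
* **(F4) Gaussian sieves** (van der Vaart and van Zanten, 2008, Theorem 2.1). Let $Z$ be a centred Gaussian element with $P(\|Z\|\le\delta)\ge e^{-n\delta^2}$, where $n\delta^2\ge1$. Then $Z$ lies in a fixed union of at most $e^{12n\delta^2}$ balls of radius $3\delta$ with probability at least $1-e^{-2n\delta^2}$.

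The next lemma is the half of the classical argument that needs no KL condition.

**Lemma 2.3.** *Let $R\ge1$, $n\delta^2\ge1$ and $\gamma(\|W\|\le R\delta)\ge e^{-n\delta^2}$. Let $g\ge0$ satisfy $\int g\,d\mu\le2\delta^2$, and put $\bar f_h=(f_h+g)/(1+\int g\,d\mu)$. With $P_0$-probability at least $1-3e^{-n\delta^2}$,*
$$
\int_{\{\|h\|\ge R,\ d_H(f_h,f_0)>30\delta\}}\prod_{i=1}^n\frac{\bar f_h}{f_0}(Y_i)\,d\Pi(h)\le e^{-n\delta^2}.
$$

*Proof.* Call the integral $N$ and its domain $A$. Apply (F4) to $W/R$, and pick one point $h_1\in A$ in each resulting ball that meets $A$. For any $h\in A$ in the same ball, (2.1) gives $d_H(f_h,f_{h_1})\le12\delta$. Also $d_H^2(\bar f_h,f_h)\le\int|\bar f_h-f_h|\,d\mu\le4\delta^2$. Hence $d_H(\bar f_h,f_{h_1})\le14\delta<d_H(f_0,f_{h_1})/2$.

Let $\psi$ be the maximum of the corresponding tests from (F3). Then $E_0\psi\le e^{-100n\delta^2}$, and Fubini's theorem gives $E_0[(1-\psi)N]\le2e^{-2n\delta^2}$. Markov's inequality finishes the proof. ∎

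## 3. Convergence Theorems

**Theorem 3.1.** *There is an absolute constant $K$ with the following property. Let $\Pi$ be a Gaussian root prior, let $n^{-1/2}\le\varepsilon\le1/3$, and let $h_0$ be a root of $f_0$ with $\|h_0\|\le1/\varepsilon$. Either*

1. *assume (2.2) and put $\Gamma=\log(1/\varepsilon)$, or*
2. *assume (2.3) and put $\Gamma=1+\kappa$.*

*Fix an integer $m\ge0$. With $P_0$-probability at least $1-4e^{-n\varepsilon^2}$, every $y\in\mathcal X^n$ that differs from $\mathbf Y^n$ in at most $m$ coordinates satisfies*
$$
\Pi\Big(d_H^2(f_h,f_0)>K\Big(\Gamma\varepsilon^2+\frac mn\log\frac1\varepsilon\Big)\ \Big|\ y\Big)\le e^{-n\varepsilon^2}.
$$

**Remark 3.2.** In case 1 the root need not belong to the support of the prior, and the KL divergence from $f_0$ to every prior draw may be infinite. Neither case assumes anything about the size of the functions $e_j$.

The proof is given in Section 3.3, after we construct a proxy for $f_0$ and establish the shifting inequality. Since $d_H^2\le2$, we may assume that $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. Throughout Sections 3.1 and 3.2 we assume this, together with (2.2) and $\|h_0\|\le1/\varepsilon$.

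### 3.1. A proxy density

The geometric mean of a squared normal variable is comparable to its arithmetic mean, wherever the variable is centred. Randomness in the coefficients therefore acts as an upward shift of the density.

**Lemma 3.3.** *Let $X\sim N(z,\varsigma^2)$, $v=z^2+\varsigma^2$ and $G=\exp E\log X^2$. Then $cv\le G\le v$ and $v-G\le C\varsigma^2$.*

*Proof.* The case $\varsigma=0$ is trivial, so by scaling let $\varsigma=1$. Jensen's inequality gives $G\le v$. Let $\phi$ be the standard normal density. Since $\int_{-1}^1\log t^2\,dt=-4$, we have $G\ge e^{-4\phi(0)}$.

For $z\ne0$ write $X=z(1+T)$, where $T$ has density $|z|\phi(zt)$. Use $\log(1+t)\ge t-t^2$ on $|t|\le1/2$, and bound the density by $|z|\phi(z/2)$ elsewhere. This gives
$$
E\log(1+T)^2\ge-2z^{-2}-4|z|\phi(z/2)\ge-Cz^{-2},
$$
so $G\ge z^2-C$. The two lower bounds on $G$ imply both claims. ∎

**Lemma 3.4.** *There are a law $\nu$ for $\xi$ and a function $u>0$ such that:*

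**(a)** *$D(\nu)\le7n\varepsilon^2$ and $V:=E_\nu\|h\|^2\le C\varepsilon^{-2}$.*

**(b)** *$\int u\,d\mu\le1$, and $c\varepsilon^4e_0(x)^2\le u(x)\le\exp E_\nu\log f_h(x)$ for every $x$.*

**(c)** *With $\tilde u=\max(u,\varepsilon^{11}f_0)$ and $\Gamma$ as in either case of Theorem 3.1,*
$$
P_0\Big(\prod_{i=1}^n\frac{f_0}{\tilde u}(Y_i)>e^{C\Gamma n\varepsilon^2}\Big)\le e^{-n\varepsilon^2}.
$$
*In case 2 this also holds with $u$ in place of $\tilde u$.*

*Proof.* (1) *Construction of $\nu$.* By Anderson's inequality, (2.2) implies
$$
\gamma(\|W\|\le\varepsilon)\ge e^{-n\varepsilon^2}. \tag{3.1}
$$
Hence $\prod_j(1+n\sigma_j^2)^{-1/2}=Ee^{-n\|W\|^2/2}\ge e^{-3n\varepsilon^2/2}$. It follows that
$$
\sum_j\log(1+n\sigma_j^2)\le3n\varepsilon^2,\qquad \sum_j\frac{\sigma_j^2}{1+n\sigma_j^2}\le3\varepsilon^2. \tag{3.2}
$$

Let the index $l$ take only the value $0$ in case 1, and all values $l\ge0$ in case 2. Put $B_l=\{\xi:\|h^\xi-h_0\|\le2^{-l}\varepsilon\}$ and $z_l=E[\xi\mid B_l]$. For finitely supported $z$, Jensen's inequality gives $\langle z,z_l\rangle\le|z|^2/2-\log\gamma(B_l)$. Thus $z_l\in\ell_2$ and
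$$
|z_l|^2\le-2\log\gamma(B_l)\le2^{1+\kappa l}n\varepsilon^2 .
$$
By convexity, $\|h^{z_l}-h_0\|\le2^{-l}\varepsilon$.

Set $z_{-1}=0$, $\bar h=h^{z_0}$ and $r_l=h^{z_l}-h^{z_{l-1}}$. Then $r_0=\bar h-e_0$, and $\|r_l\|\le3\cdot2^{-l}\varepsilon$ for $l\ge1$. Put $t_0=\varepsilon$ and $t_l=2^{-(\kappa+1)l/2}$ for $l\ge1$. With independent standard normals $\zeta_j,\zeta_l'$, let $\nu$ be the law of
$$
\Big(\frac{\zeta_j}{\sqrt{1+n\sigma_j^2}}\Big)_{j\ge1}+Z,\qquad Z=z_0+\sum_lt_l\zeta'_l(z_l-z_{l-1}).
$$
We have $E|Z|^2\le(2+2\varepsilon^2+8)n\varepsilon^2\le11n\varepsilon^2$. Conditioning on $Z$, convexity of $D$ and (3.2) give
$$
D(\nu)\le\tfrac12E|Z|^2+\tfrac12\sum_j\log(1+n\sigma_j^2)\le7n\varepsilon^2 .
$$

(2) *Construction of $u$.* Under $\nu$, the variable $h(x)$ is normal with mean $\bar h(x)$ and variance
$$
\varsigma^2(x)=\sum_j\frac{\sigma_j^2e_j(x)^2}{1+n\sigma_j^2}+\sum_lt_l^2r_l(x)^2 .
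$$
Since $\|\bar h\|\ge\max(1,\|r_0\|)$, we get $\|\varsigma\|^2\le7\varepsilon^2\|\bar h\|^2$. Put $v=\bar h^2+\varsigma^2$, so that $V=\int v\,d\mu$. As $\|h_0\|\ge1-\varepsilon$, we have $V\le C\|h_0\|^2$, which completes (a).

Define $u(x)=V^{-1}\exp E_\nu\log h(x)^2$. Jensen's inequality gives $E_\nu\log\|h\|^2\le\log V$, and hence the pointwise upper bound in (b). By Lemma 3.3,
$$
cv/V\le u\le v/V,\qquad v/V-u\le C\varsigma^2/V. \tag{3.3}
$$
Moreover $v\ge\bar h^2+\varepsilon^2(\bar h-e_0)^2\ge\varepsilon^2e_0^2/2$. This proves (b).

By (2.1), $d_H(v/V,f_{\bar h})\le C\varepsilon$ and $d_H(f_{\bar h},f_0)\le2\varepsilon$. Together with (3.3), this yields
$$
1-\int u\,d\mu\le C\varepsilon^2,\qquad d_H^2(u,f_0)\le C\varepsilon^2,\qquad \frac{f_0}{u}\le C_1\frac{h_0^2}{v}, \tag{3.4}
$$
where $C_1\ge1$ is absolute.

(3) *Proof of (c).* Let $\lambda=1/\Gamma\le1$ and $O=\{f_0>4C_1u\}$. Outside $O$, the inequality $t^\lambda\le1+\lambda(t-1)$ gives
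$$
f_0(f_0/u)^\lambda\le f_0+\lambda(f_0-u)+C(\sqrt{f_0}-\sqrt u)^2 .
$$
The right side is nonnegative on $O$, so (3.4) implies
$$
\int_{O^c}f_0(f_0/u)^\lambda\,d\mu\le1+C\varepsilon^2 .
$$
In case 1, $(f_0/\tilde u)^\lambda\le e^{11}$ and $\int_Of_0\,d\mu\le4d_H^2(u,f_0)$. Hence $\int_Of_0(f_0/\tilde u)^\lambda\,d\mu\le C\varepsilon^2$.

In case 2, (3.4) shows that $h_0^2>4v\ge4\bar h^2$ on $O$. Therefore $|h_0|\le2|h_0-\bar h|\le2\sum_{l\ge1}|r_l|$ almost everywhere on $O$. Because $v\ge t_l^2r_l^2$ and $t_l^{-2\lambda}=2^l$ for $l\ge1$,
$$
\int|r_l|^{2+2\lambda}v^{-\lambda}\,d\mu\le2^l\|r_l\|^2\le9\cdot2^{-l}\varepsilon^2 .
$$
Minkowski's inequality in $L_{2+2\lambda}(v^{-\lambda}d\mu)$ now gives
$$
\int_Of_0(f_0/u)^\lambda\,d\mu\le C\int\Big(\sum_{l\ge1}|r_l|\Big)^{2+2\lambda}v^{-\lambda}\,d\mu\le C\varepsilon^2 .
$$

In both cases the relevant ratio has $\lambda$-th moment at most $1+C\varepsilon^2$ under $P_0$. Markov's inequality proves (c). ∎

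### 3.2. The shifting inequality

The proxy $u$ may be extremely small at some observations. The next theorem shows that each such observation costs at most a fixed power of $1/\varepsilon$.

**Theorem 3.5 (shifting inequality).** *Let $u$ be as in Lemma 3.4. For every $y\in\mathcal X^n$ and every measurable $A$,*
$$
\Pi(A\mid y)\le4e^{8n\varepsilon^2}\Big(\int_A\Lambda_y\,d\Pi\Big)^{1/2},\qquad \Lambda_y(h)=\prod_{i=1}^n\min\Big\{\frac{f_h(y_i)}{u(y_i)},\ \varepsilon^{-9}\Big\}.
$$

*Proof.* Suppose first that $A\subset\{R\le\|h\|<2R\}$ for some $R\ge1$, and that $\Pi(A)>0$. Let $\rho$ be the posterior law of $\xi$ conditioned on $A$. Both $d\rho/d\gamma$ and $\log f_h(y_i)$ belong to $L_2(\gamma)$. Thus $D(\rho)$ and $E_\rho|\log f_h(y_i)|$ are finite.

Put $a=\varepsilon^3/R$. Take independent $\xi\sim\rho$, $\xi'\sim\nu$ and a centred Cauchy variable $\vartheta$ of scale $a$. Let $\bar\rho$ be the law of
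$$
\xi''=\xi'\cos\vartheta+\xi\sin\vartheta .
$$
The three corresponding roots are $h=e_0+W$, $h'=e_0+W'$ and $h''=e_0+W'\cos\vartheta+W\sin\vartheta$.

(1) *The rotation costs little entropy.* Let $D_k$ denote the divergence of the first $k$ coordinates from the standard normal law. For a vector $X$ in $\mathbb R^k$ this divergence equals $-\operatorname{Ent}(X)+\frac12E|X|^2+\frac k2\log2\pi$. For fixed $\vartheta$, (F2) therefore bounds the divergence of $\xi''_{\le k}$ by
$$
\cos^2\vartheta\,D_k(\nu)+\sin^2\vartheta\,D_k(\rho)+\sin\vartheta\cos\vartheta\,\langle E\xi_{\le k},E\xi'_{\le k}\rangle .
$$
Average over $\vartheta$ using convexity. The last term has mean zero, and $E\sin^2\vartheta=(1-e^{-2a})/2\le a$. Letting $k\to\infty$ gives
$$
D(\bar\rho)\le D(\nu)+aD(\rho). \tag{3.5}
$$

(2) *The rotation lifts the density at every point.* The law of $e^{i\vartheta}$ is the harmonic measure of the unit disc at $r=e^{-a}$. So for $z\in\mathbb C$,
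$$
E\log|e^{i\vartheta}-z|=\log\max\{|r-z|,|1-rz|\}.
$$
The maximum is at least $|r-z|$. It is also at least $\sqrt r\,|1-z|$, because
$$
|r-z|^2+|1-rz|^2-2r|1-z|^2=(1-r)^2(1+|z|^2).
$$
By factorization, every polynomial $Q$ of degree at most two satisfies
$$
E\log|Q(e^{i\vartheta})|\ge\log\max\{|Q(r)|,\ r|Q(1)|\}.
$$
Fix $x$ and apply this to
$$
Q(z)=e_0(x)z+W'(x)\frac{z^2+1}2+W(x)\frac{z^2-1}{2i}.
$$
Here $|Q(e^{i\vartheta})|=|h''(x)|$, $Q(1)=h'(x)$ and $|\operatorname{Im}Q(r)|=r|W(x)|\sinh a$. Consequently
$$
E_\vartheta\log h''(x)^2\ge-2a+\log\max\{h'(x)^2,\ a^2W(x)^2\}.
$$

For the normalizing constant, pair $\vartheta$ with $-\vartheta$ and use concavity of the logarithm. Since $\|h'\|\ge1$ and $\|W\|\le2R$,
$$
E_\vartheta\log\|h''\|^2\le\log\|h'\|^2+E\log(1+4R^2\vartheta^2)=\log\|h'\|^2+2\log(1+2Ra).
$$
Subtract the last two displays and integrate over $\xi'$. Lemma 3.4(b) and Jensen's inequality give
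$$
E[\log f_{h''}(x)\mid\xi]\ge-6\varepsilon^3+\log\max\{u(x),\ a^2W(x)^2/V\}.
$$
By Lemma 3.4(a) and (b), this maximum is at least $c\varepsilon^8(e_0(x)^2+W(x)^2)/R^2$. That quantity is at least $\varepsilon^9f_h(x)$ if $\varepsilon_0$ is small. Hence
$$
E[\log f_{h''}(x)\mid\xi]\ge-6\varepsilon^3+\log\max\{u(x),\ \varepsilon^9f_h(x)\}. \tag{3.6}
$$

(3) *Comparison of numerator and denominator.* Apply (F1) to the numerator of $\Pi(A\mid y)$ with the measure $\rho$, for which equality holds. Apply it to the denominator with $\bar\rho$. By (3.5) and (3.6),
$$
\log\Pi(A\mid y)\le7n\varepsilon^2+6n\varepsilon^3+E_\rho\log\Lambda_y-(1-a)D(\rho).
$$
We have $a\log\Lambda_y\le9n\varepsilon^3\log(1/\varepsilon)$. Also, (F1) gives $E_\rho\log\Lambda_y-D(\rho)\le\log\int_A\Lambda_y\,d\Pi$. For small $\varepsilon_0$ we conclude that
$$
\Pi(A\mid y)\le e^{8n\varepsilon^2}\Big(\int_A\Lambda_y\,d\Pi\Big)^{1-\varepsilon^3/R}. \tag{3.7}
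$$

(4) *General sets.* For $k\ge0$, let $I_k$ be the integral of $\Lambda_y$ over $A\cap\{2^k\le\|h\|<2^{k+1}\}$. Put $I=\sum_kI_k$ and $a_k=2^{-k}\varepsilon^3$. We may assume $0<I\le1$.

If $I_k\le4^{-k}I$, then $I_k^{1-a_k}\le2^{-k}\sqrt I$. Otherwise $I_k^{1-a_k}\le I_k(4^k/I)^{a_k}\le2I_k/\sqrt I$. Thus $\sum_kI_k^{1-a_k}\le4\sqrt I$, and summing (3.7) proves the theorem. ∎

### 3.3. Proof of Theorem 3.1 and consequences

*Proof of Theorem 3.1.* Put $g=\varepsilon^2(f_0+u)$. Considering the two possible values of $\tilde u$ shows that
$$
\frac{f_h+g}{\tilde u}\ge\min\Big\{\frac{f_h}u,\ \varepsilon^{-9}\Big\}\qquad\text{and}\qquad\frac{f_h+g}{\tilde u}\ge\varepsilon^2 .
$$
Use the first bound at the unchanged observations and the second at the changed ones. With $\bar f_h$ as in Lemma 2.3, every admissible $y$ satisfies
$$
\Lambda_y(h)\le\varepsilon^{-11m}e^{2n\varepsilon^2}\prod_{i=1}^n\frac{f_0}{\tilde u}(Y_i)\prod_{i=1}^n\frac{\bar f_h}{f_0}(Y_i).
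$$
Let $\delta^2=K_1\big(\Gamma\varepsilon^2+\frac mn\log\frac1\varepsilon\big)$ with $K_1\ge1$, and let $A=\{d_H(f_h,f_0)>30\delta\}$. By (3.1), Lemma 2.3 applies with $R=1$. Combine it with Lemma 3.4(c). With probability at least $1-4e^{-n\varepsilon^2}$, simultaneously for all admissible $y$,
$$
\int_A\Lambda_y\,d\Pi\le\exp\big(11m\log(1/\varepsilon)+C\Gamma n\varepsilon^2-n\delta^2\big).
$$
For a large absolute $K_1$, Theorem 3.5 gives $\Pi(A\mid y)\le e^{-n\varepsilon^2}$. ∎

**Corollary 3.6.** *Suppose that all $\sigma_j>0$.*

1. *If $\{e_j\}$ is complete, then for every density $f_0$ and every $\eta>0$, almost surely $\Pi(d_H(f_h,f_0)>\eta\mid\mathbf Y^n)\to0$ exponentially fast. This remains true if $o(n)$ observations are replaced by arbitrary points of $\mathcal X$.*
2. *Let $e_j=q_j\sqrt w$, where $w$ is a Lebesgue density on $\mathbb R$ with all moments finite. The posterior is Hellinger consistent at every density on $\{w>0\}$ if and only if the Hamburger moment problem of $w$ is determinate.*

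*Proof.* (1) The root $h_0=\sqrt{f_0}/\langle\sqrt{f_0},e_0\rangle$ lies in $e_0+e_0^\perp$, which is the support of $\Pi$. For every fixed small $\varepsilon$, (2.2) therefore holds for all large $n$. Apply Theorem 3.1 with $m=\lfloor n\varepsilon^2\rfloor$, and then the Borel–Cantelli lemma.

(2) In the determinate case the polynomials are dense in $L_2(w)$. In the indeterminate case $S(x)=\sum_jq_j(x)^2$ is finite everywhere. For both facts see Akhiezer (1965, Chapters 1–2). In the second case, Cauchy–Schwarz gives $f_h\le Sw$ for every $h$ in the closed span of $\{e_j\}$. Choose $B\subset\{w>0\}$ of positive measure with $\int_BSw\,dx\le1/4$. Any density supported on $B$ is at Hellinger distance at least $1/2$ from all these $f_h$. ∎

The weight $w\propto e^{-|x|^s}$ is determinate exactly when $s\ge1$. A nonnegative polynomial $P$ on $\mathbb R$ is a sum of two squares, so the obstruction in part 2 also applies to all densities of the form $Pw$. Matching the weight to a heavy tail with $s<1$, as suggested by Luo and Luo (2026, Section 6), thus gives a polynomial model that is not dense.

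**Proposition 3.7 (the logarithm is necessary).** *There is $c>0$ such that, for every small $\varepsilon$, some Gaussian root prior and some root with $\|h_0\|\le3$ satisfy (2.2) for all large $n$, while*
$$
\Pi\big(d_H^2(f_h,f_0)\le c\varepsilon^2\log(1/\varepsilon)\mid\mathbf Y^n\big)\to0\quad\text{almost surely.}
$$

*Proof.* Put $\omega=c_0\varepsilon^2\log(1/\varepsilon)$ for a small constant $c_0$, and take $\varepsilon$ so small that $\varepsilon^2\le\omega$. Let $\mu$ be the symmetric probability measure with mass $\omega$ at $0$, mass $\varepsilon^2$ at each of $\pm1/2$, and the rest at $\pm1$. Take $h(x)=1+\xi x$ with $\xi\sim N(0,1)$. Denote the resulting density by $f^\xi$ and its law by $F_\xi$.

Let $h_0=1+2x+\frac12\mathbf 1_{\{-1/2\}}$. It is at distance $\varepsilon/2$ from $1+2x$, so (2.2) holds for large $n$. The true law is $(1-\eta)F_2+\eta\delta_{-1/2}$, where $\varepsilon^2/21\le\eta\le\varepsilon^2$. Up to a constant, the expected log-likelihood is
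$$
M(\xi)=-(1-\eta)\operatorname{KL}(F_2,F_\xi)+\eta\log f^\xi(-1/2).
$$
The ratio $dF_2/dF_{1/2}$ is bounded and equals $1+O(\omega)$ at $\pm1$. Hence $M(1/2)\ge-C\omega$.

Let $U=\{\xi:d_H^2(F_\xi,F_2)\le\omega/10\}$. For $\xi\in U$, comparing the masses at $\pm1$ gives $|1+\xi|/|1-\xi|=3+O(\sqrt\omega)$. So $\xi$ is within $O(\sqrt\omega)$ of $2$ or of $1/2$. The second option is impossible, because the point $0$ alone would contribute $(1/5+o(1))\omega$ to $d_H^2$. Therefore $f^\xi(-1/2)\le C\omega\le\varepsilon$ on $U$. For small $c_0$ this gives
$$
\sup_UM\le-\tfrac1{21}\varepsilon^2\log(1/\varepsilon)<M(1/2).
$$
At the other five points, $\log f^\xi$ is bounded on $U$. At all six points it is continuous near $\xi=1/2$. Convergence of the empirical frequencies then implies $\Pi(U\mid\mathbf Y^n)\to0$ almost surely.

Finally, the squared Hellinger distance from $F_2$ to the truth is at most $2\eta=o(\omega)$. So $U$ contains $\{\xi:d_H^2(f^\xi,f_0)\le\omega/20\}$. ∎

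## 4. Construction of Adaptive Priors

Take a finite or countable family of infinite orthonormal systems $\{e_j^\iota\}_{j\ge0}$ with $e_0^\iota>0$. Let $\pi_\iota$ be probabilities with $\sum_\iota\sqrt{\pi_\iota}<\infty$. Draw $\iota\sim\pi$ and, independently, two independent integers $\alpha,\tau$ with $P(\alpha=i)=P(\tau=i)=2^{-i}$ for $i\ge1$. In this section $\Pi$ is the law of
$$
h=e_0^\iota+\tau\sum_{j\ge1}j^{-\alpha-1/2}\xi_je_j^\iota . \tag{4.1}
$$
Let $\mathcal G_\iota(\beta,L)$ be the class of densities with a root $h_0=e_0^\iota+\sum_{j\ge1}\theta_je_j^\iota$ such that
$$
\sum_{j\ge J}\theta_j^2\le L^2J^{-2\beta}\quad\text{for all }J\ge1 .
$$
This condition holds on the Sobolev ellipsoid $\sum_jj^{2\beta}\theta_j^2\le L^2$.

**Theorem 4.1.** *For all $0<\beta_-\le\beta_+<\infty$ and $L>0$ there is a constant $K$, depending only on these numbers and on $\sum_\iota\sqrt{\pi_\iota}$, with the following property. If $\beta\in[\beta_-,\beta_+]$, $\varepsilon_n=n^{-\beta/(2\beta+1)}$ and $\pi_\iota\ge e^{-n\varepsilon_n^2}$, then*
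$$
\sup_{f_0\in\mathcal G_\iota(\beta,L)}E_0\,\Pi\big(d_H(f_h,f_0)>K\varepsilon_n\mid\mathbf Y^n\big)\le Ke^{-n\varepsilon_n^2}.
$$

The prior depends on none of $n$, $\beta_-$, $\beta_+$ and $L$. With a single system the condition on $\pi_\iota$ is void.

We will use the classical small ball estimate for $W=\tau\sum_jj^{-\alpha-1/2}\xi_je_j$ with $\alpha\ge1$:
$$
-\log\gamma(\|W\|\le r)\le A_\alpha(\tau/r)^{1/\alpha},\qquad r>0. \tag{4.2}
$$
For bounded $r/\tau$ see Ghosal and van der Vaart (2017, Chapter 11). For large $r/\tau$ it follows from Markov's inequality.

As in Castillo (2008) and Rousseau and Szabó (2017), components that are too rough are excluded because they give little mass to neighborhoods of the truth. Here a Hellinger neighborhood contains roots with arbitrary sign patterns, so Anderson's inequality does not apply. The following lemma replaces it.

**Lemma 4.2.** *Fix $\iota,\alpha,\tau$ in (4.1). There is $c_\alpha>0$ such that, for every unit vector $g\in L_2(\mu)$ and $0<r\le c_\alpha\tau$,*
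$$
\gamma\Big(\inf_{t\in\mathbb R}\big\||h|-tg\big\|\le r\Big)\le\exp\big(-c_\alpha(\tau/r)^{1/\alpha}\big).
$$

*Proof.* Call the infimum $F$, and condition on $\xi_1,\dots,\xi_J$. Put $\sigma_j=\tau j^{-\alpha-1/2}$, $\sigma=\sigma_{J+1}$ and $T_J=\sum_{j>J}\sigma_j^2$. Then $T_J\ge J\sigma^2/(2\alpha)$.

Both $F$ and $\langle|h|,g\rangle$ are $\sigma$-Lipschitz in the remaining coordinates. By the Gaussian Poincaré inequality, their variances are at most $\sigma^2$.

If $X$ is normal with variance $\varsigma^2>0$, then $|X|$ has a density bounded by $B=\sqrt{2/\pi}/\varsigma$. Hence $\operatorname{Var}|X|\ge1/(12B^2)\ge\varsigma^2/8$. Since $F$ is the norm of the projection of $|h|$ onto $g^\perp$,
$$
EF^2\ge\int\operatorname{Var}|h(x)|\,d\mu(x)-\operatorname{Var}\langle|h|,g\rangle\ge T_J/8-\sigma^2 .
$$
Thus $(EF)^2\ge T_J/8-2\sigma^2\ge T_J/16$ when $J\ge64\alpha$.

Take the largest $J$ with $T_J\ge64r^2$. It is of order $(\tau/r)^{1/\alpha}$, and is at least $64\alpha$ if $r/\tau$ is small. Gaussian concentration bounds the conditional probability of $\{F\le r\}$ by $\exp(-T_J/(128\sigma^2))\le\exp(-J/(256\alpha))$. ∎

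*Proof of Theorem 4.1.* Put $k=n\varepsilon_n^2\ge1$, so that $\varepsilon_n=k^{-\beta}$. Constants may now depend on the quantities listed in the theorem, and we may assume that $\varepsilon_n$ is small. Write $\chi$ for a triple $(\iota,\alpha,\tau)$, $\pi_\chi$ for its prior weight and $\Pi_\chi$ for its Gaussian root prior.

(1) *The denominator.* Take the given $\iota$, together with $\alpha=\lceil\beta\rceil$ and $\tau=\lceil k^{\alpha-\beta}\rceil\le2k$. This triple has weight at least $e^{-Ck}$.

For $0<t\le1$ let $J=\lceil kt^{-1/\beta}\rceil$. Truncating $h_0$ at $J$ costs at most $Lt\varepsilon_n$ in norm. Summing over dyadic blocks gives
$$
\tau^{-2}\sum_{j\le J}j^{2\alpha+1}\theta_j^2\le Ck^{2\beta-2\alpha}J^{2\alpha+1-2\beta}\le Ckt^{-3/\beta}.
$$
By (4.2), $-\log\gamma(\|W\|\le t\varepsilon_n)\le Ck/t$. The Cameron–Martin formula therefore yields
$$
\Pi_\chi\big(\|h-h_0\|\le(L+1)t\varepsilon_n\big)\ge\exp(-Ckt^{-\kappa}),\qquad\kappa=\max(1,3/\beta_-).
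$$
So (2.3) holds for $\Pi_\chi$ with $\varepsilon=C\varepsilon_n$. By (F1) and Lemma 3.4, there is a constant $M_0$ such that
$$
\int\prod_{i=1}^n\frac{f_h}{f_0}(Y_i)\,d\Pi\ge\pi_\chi e^{-7n\varepsilon^2}\prod_{i=1}^n\frac u{f_0}(Y_i)\ge e^{-M_0k} \tag{4.3}
$$
with probability at least $1-e^{-k}$.

(2) *Components of small weight.* Put $M=2M_0+4$. The triples with $\pi_\chi<e^{-Mk}$ have total weight at most $e^{-Mk/2}\sum_\chi\sqrt{\pi_\chi}$. By Markov's inequality, they contribute at most $e^{-(M_0+1)k}$ to the numerator, except with probability $Ce^{-k}$.

(3) *The remaining components.* There are at most $e^{Mk}$ of these, and each has $\tau\le2Mk$. Let $\delta=M_1\varepsilon_n$ with $M_1$ large. We claim that each of them satisfies
$$
\int_{\{d_H(f_h,f_0)>30\delta\}}\prod_{i=1}^n\frac{f_h}{f_0}(Y_i)\,d\Pi_\chi\le Ce^{-cM_1^2k} \tag{4.4}
$$
except with probability $Ce^{-cM_1^2k}$, where $c$ and $C$ do not depend on $M_1$.

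Let $\bar\alpha=\lceil\beta_+\rceil+1$, and suppose first that $\alpha\ge\bar\alpha$. Since $\|W\|$ decreases in $\alpha$, (4.2) gives
$$
-\log\gamma(\|W\|\le\delta)\le A_{\bar\alpha}(2Mk^{1+\beta})^{1/\bar\alpha}\le n\delta^2
$$
for large $M_1$. Lemma 2.3 with $R=1$ and $g=0$ proves (4.4).

Now suppose that $\alpha<\bar\alpha$. For $R=1,2,4,\dots$ define $\delta_R$ by
$$
A_\alpha\big(\tau/(R\delta_R)\big)^{1/\alpha}=n\delta_R^2 .
$$
Doubling $R$ multiplies $\delta_R$ by $2^{-1/(2\alpha+1)}$. Let $R_*$ be the first $R$ with $\delta_R\le\delta$. Lemma 2.3, applied with $R_*$ and $\delta$, handles the set $\{\|h\|\ge R_*\}$.

For $R<R_*$, split the shell $\{R\le\|h\|<2R\}$ into two parts.

* The part where $d_H(f_h,f_0)>30\delta_R$ contributes at most $e^{-n\delta_R^2}$, except with probability $3e^{-n\delta_R^2}$, by Lemma 2.3.
* On the other part, $\big\||h|-\|h\|\sqrt{f_0}\big\|\le60R\delta_R$. Since $n\delta_R^2\ge M_1^2$, Lemma 4.2 applies for large $M_1$ and bounds its prior mass by $e^{-2cn\delta_R^2}$. By Markov's inequality it contributes at most $e^{-cn\delta_R^2}$, except with probability $e^{-cn\delta_R^2}$.

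The numbers $n\delta_R^2$ with $R<R_*$ form a geometric progression above $M_1^2k$. Summing over them proves (4.4).

Finally choose $M_1$ with $cM_1^2\ge M+1$, and take a union bound over the components. Except with probability $Ce^{-k}$, the whole numerator is at most $Ce^{-(M_0+1)k}$. Dividing by (4.3) completes the proof. ∎

**Remark 4.3.** Let $w$ be a Jacobi weight, $p\ge1$ an integer and $f_0=g_0w$. Suppose that $\sqrt{g_0}$ belongs to the weighted Sobolev space $W^p_{2,w}$ of Luo and Luo (2026). For $j\ge p$, the derivatives $q_j^{(p)}$ are orthogonal for $(1-x^2)^pw$, with norms of order $j^p$. Hence $f_0\in\mathcal G(p,L)$ for some $L$, and Theorem 4.1 gives the rate $n^{-p/(2p+1)}$ whatever the zeros of $g_0$.

For the single Gaussian prior with $\sigma_j=j^{-p-1/2}$, step (1) above and Theorem 3.1 give the squared rate $n^{-2p/(2p+1)}+\frac mn\log\frac{en}m$ under $m$ adversarial replacements.

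## 5. Densities with Polynomial Tails

Let $\mu$ be Lebesgue measure on $\mathbb R^d$, and let $\hat g$ denote the unitary Fourier transform of $g$. For $p,b,L>0$, let $\mathcal F(p,b,L)$ be the class of densities $f$ such that $g=\sqrt f$ satisfies
$$
\int_{|\omega|>t}|\hat g(\omega)|^2\,d\omega\le L^2t^{-2p},\qquad\int_{|x|>t}f(x)\,dx\le L^2t^{-b}\qquad\text{for all }t>0 .
$$
The first condition holds on a Sobolev ball of order $p$. The second allows Cauchy tails ($b=1$) and heavier ones.

For $s>1$ define the probability density
$$
w_s=c_sG_s^{-2},\qquad G_s(x)=\sum_{j\ge0}\frac{|x|^{2j}}{(j!)^{2/s}} .
$$
This is a smooth weight of Freud type: $-\log w_s(x)\sim(4/s)|x|^s$ at infinity, and $w_2$ is Gaussian. Let $q_j$ be its orthonormal polynomials, ordered by total degree, and put $e_j=q_j\sqrt{w_s}$.

We use the prior (4.1) with $\iota=(i,l)\in\{1,2,\dots\}^2$, $\pi_\iota=2^{-i-l}$ and $s=1+i/l$. It depends only on the dimension.

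**Theorem 5.1.** *Let $p,b,L>0$ and $\varepsilon_n=n^{-1/(2+d/p+2d/b)}$. There is a constant $K$ such that, for all large $n$,*
$$
\sup_{f_0\in\mathcal F(p,b,L)}E_0\,\Pi\big(d_H(f_h,f_0)>K\varepsilon_n\mid\mathbf Y^n\big)\le Ke^{-n\varepsilon_n^2}.
$$
*In particular, the posterior mean density has squared Hellinger risk $O(\varepsilon_n^2)$ uniformly on the class. If $L\ge L_0(p,b,d)$, there is $c>0$ such that, for all large $n$, every estimator has worst-case squared Hellinger risk at least $c\varepsilon_n^2$ on this class.*

The exponent is the one predicted by metric entropy. The content of the theorem is that a single ordinary posterior attains it for all $p$ and $b$.

We need an estimate of Jackson type. Such estimates are classical for Freud weights (Mhaskar, 1996), and our choice of $G_s$ allows a short proof that is uniform in $s$.

**Lemma 5.2.** *There are $c,C>0$, depending only on $d$, with the following property. For every $s>1$, integer $k\ge1$ and real $g$ with $\|g\|=1$, some real polynomial $P$ of degree less than $6k$ satisfies*
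$$
\|g-P/G_s\|\le\big\|\hat g\,\mathbf 1_{\{|\omega|>ck^{1-1/s}\}}\big\|+\big\|g\,\mathbf 1_{\{|x|>k^{1/s}/2\}}\big\|+C2^{-k}.
$$

*Proof.* Write $u_j=|x|^{2j}/(j!)^{2/s}$, $S=\sum_{j<2k}u_j$ and $\Phi=S/G_s\in[0,1]$.

For $|x|\le k^{1/s}/2$ and $j\ge k$ we have $u_{j+1}\le u_j/4$. Hence $1-\Phi\le2\cdot4^{-k}$ on this ball.

For $j<2k$ and any integer $l\ge0$ we have $|x|^{2l}u_j\le(2k+l)^{2l/s}u_{j+l}$. Hence $|x|^{2l}\Phi\le(2k+l)^{2l/s}$ everywhere. Taking $l=k$ on the unit ball and $l=k+d$ outside it gives
$$
\big\||x|^{2k}\Phi\big\|\le(Ck^{1/s})^{2k}.
$$

Let $\Omega=ck^{1-1/s}$, and let $g_\Omega$ have Fourier transform $\hat g\mathbf 1_{\{|\omega|\le\Omega\}}$. Let $T$ be the Taylor polynomial of $g_\Omega$ at zero of degree $2k-1$. Fourier inversion and Cauchy–Schwarz give
$$
|g_\Omega(x)-T(x)|\le C\Omega^{d/2}\frac{(\Omega|x|)^{2k}}{(2k)!}.
$$
For small $c$ it follows that $\|(g_\Omega-T)\Phi\|\le Ck^{d/2}(Cc)^{2k}\le C2^{-k}$. Take $P=TS$. The lemma follows from the identity
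$$
g-P/G_s=(g-g_\Omega)\Phi+g(1-\Phi)+(g_\Omega-T)\Phi .\qquad∎
$$

*Proof of Theorem 5.1.* (1) *Upper bound.* Put $s_*=1+b/(2p)$. Choose $l=\lceil\log n\rceil$ and $i=\lceil lb/(2p)\rceil$. Then $s_*\le s\le s_*+1/\log n$ and $\log(1/\pi_\iota)=O(\log n)$.

Let $g=\sqrt{f_0}$. The polynomials of degree less than $6k$ form a space of dimension at most $(6k)^d$. Lemma 5.2 therefore shows that, for all $J\ge1$,
$$
\operatorname{dist}\big(g,\operatorname{span}\{e_j:j<J\}\big)\le CJ^{-\beta(s)},\qquad\beta(s)=\frac1d\min\Big\{p\Big(1-\frac1s\Big),\frac b{2s}\Big\}.
$$
Here $\beta(s_*)=(d/p+2d/b)^{-1}$ and $0\le\beta(s_*)-\beta(s)\le C/\log n$.

Next we bound $\langle g,e_0\rangle$ from below. Fix a ball $B$ and a frequency $\Omega$, depending only on the class, such that $\int_Bg^2\ge3/4$ and $\|g-g_\Omega\|\le1/4$. Since $\|g_\Omega\|_\infty\le C$ and $g\ge0$, we get $3/4\le C\int_Bg+1/4$. Also $e_0\ge c$ on $B$, uniformly for $s\in[s_*,s_*+1]$, because $G_s$ increases with $s$. Hence $\langle g,e_0\rangle\ge c$.

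The root $g/\langle g,e_0\rangle$ now shows that $f_0\in\mathcal G_\iota(\beta(s),L')$, with $L'$ independent of $n$ and $f_0$. Theorem 4.1 applies, and its rate lies between $\varepsilon_n$ and $C\varepsilon_n$. The bound for the posterior mean follows from convexity of $d_H^2$.

(2) *Lower bound.* Put $R=\varepsilon_n^{-2/b}$ and $\Delta=\varepsilon_n^{1/p}$, so that $(R/\Delta)^d=n\varepsilon_n^2$. For a small $c$ and $N=\lfloor cn\varepsilon_n^2\rfloor$, place $2N$ disjoint cubes of side $\Delta$ in $\{2\le|x|\le R\}$. On these cubes put rescaled translates $\phi_{i,\pm}$, $1\le i\le N$, of a smooth nonnegative bump, with $\|\phi_{i,\pm}\|^2=1/(8n)$.

Let $g_*$ be a smooth nonnegative function of norm one supported in the unit ball. For $z\in\{\pm\}^N$ define
$$
g_z=\Big(1-\frac N{8n}\Big)^{1/2}g_*+\sum_{i=1}^N\phi_{i,z_i}.
$$
Each $g_z^2$ is a density. For $1\le t\le R$, its mass beyond radius $t$ is at most $\varepsilon_n^2\le t^{-b}$, and it has no mass beyond $R$. The Fourier transform of the sum of bumps has norm at most
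$$
C\varepsilon_n\min\{1,(t\Delta)^{-\lceil p\rceil}\}\le Ct^{-p}
$$
on $\{|\omega|>t\}$. So $g_z^2\in\mathcal F(p,b,L)$ for $L\ge L_0$.

Finally, $d_H^2(g_z^2,g_{z'}^2)$ equals the Hamming distance between $z$ and $z'$ divided by $4n$. The $n$-sample laws of neighboring vertices have Hellinger affinity $(1-\frac1{8n})^n\ge7/8$. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives risk at least a constant times $N/n$, which is of order $\varepsilon_n^2$. ∎

## 6. Discussion

For Gaussian root priors, the $L_2$ prior mass condition of the white noise model also controls density estimation, up to a logarithm that disappears under (2.3). The shift that Luo and Luo (2026) introduce by hand is supplied here by the randomness of the prior.

Sections 3 and 5 also bear on the choice of the weight. A weight heavy enough to be indeterminate destroys completeness. Polynomial tails are instead captured by high degrees under a light weight. The exponent $s=1+b/(2p)$ balances the range $k^{1/s}$ of the polynomials of degree $k$ against their highest frequency $k^{1-1/s}$.

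The results have three limitations. Robustness and consistency at every density are proved for a single Gaussian root prior, and we do not claim them for the mixture (4.1). The loss is the Hellinger distance, so Theorem 5.1 says nothing about estimating the tail index itself. The adaptive priors are infinite series, and we have not analysed how they may be truncated for computation.
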